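\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Limits of Robust Control: A Short Proof Using Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large must a bounded disturbance be before no controller can hold
a constrained linear system inside a target set? The main theorem of
Trodden, Maestre and Ishii gives a closed-form sufficient size in
terms of a real positive eigenvalue of the system. We prove it by
measuring the widths of the constraint-admissible sets and adding the
resulting inequalities, which telescope. The argument needs no
auxiliary set sequences, Minkowski differences or convexity, and its
threshold is never larger than the original one. Their other four
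theorems for real eigenvalues follow from the same inequality, under
the original hypotheses. Their two theorems for complex eigenvalues
are false as stated. We give a counterexample, and a closed-form
replacement for eigenvalues whose argument is a rational multiple
of~$\pi$.
\end{abstract}

\section{Introduction}

A controller with limited authority can keep a disturbed system inside
a bounded region only if the disturbance is small enough. The
classical way to decide the matter is to compute, backwards in time,
the set $C_k$ of states that can be held in the region for $k$
steps~\cite{Bertsekas72,Blanchini99}. If one of these sets is empty,
then the region contains no robust control invariant set. The sets are
expensive to compute, so it is useful to recognize emptiness directly
from the system data.

For stable systems without a control input, Kolmanovsky and
Gilbert~\cite{KG98} developed the underlying set calculus, and Schulze
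Darup, Schaich and Cannon~\cite{SSC17} characterized the disturbance
scaling at which the maximal invariant set disappears. Trodden,
Maestre and Ishii treated controlled systems, first for input attacks
and a real positive dominant eigenvalue~\cite{TMI19}, and then for
general additive disturbances~\cite{TMI25}. Their main
theorem~\cite[Thm.~1]{TMI25} gives an explicit scaling above which
$C_k$ is empty, and six further theorems address the infinite horizon
and other types of eigenvalue.

Both of those papers use the same method, which is the only earlier
proof known to us. It encloses $C_k$ in an intersection of pre-images
of sets $T_\ell$, which are built by alternating Minkowski differences
and sums. It then reorders these operations to obtain a third sequence
of sets $S_k$, and applies a support-function test for emptiness to
$S_k$~\cite[Props.~1--3 and Lem.~4]{TMI25}.

The proof given here omits all of these steps. We record one number
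for each set $C_\ell$, namely its width in a suitable direction. The
definition of $C_{\ell+1}$ gives a linear inequality between
consecutive numbers, and the theorem follows on adding these
inequalities. The complete argument is Proposition~\ref{prop:width}
together with the two sentences that prove Theorem~\ref{thm:main}. Its
ingredients are standard. Width is a basic notion of convex
geometry~\cite{Schneider93}. The one-step inclusion that we measure is
a consequence of Kerrigan's condition~\cite{Kerrigan00}; see
also~\cite[Sec.~3]{HMV24}. Following a scalar measure of a set through
the dynamics is familiar from lower bounds on data
rates~\cite{NFZE07}. The choice of left eigenvectors as directions,
and the statements of Theorems~\ref{thm:main}--\ref{thm:neginf}, come
from~\cite{TMI25}, whose numbering we keep for these five theorems.
Theorems~6 and~7 of~\cite{TMI25}, on complex eigenvalues, are not
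recovered, because they are false as stated.

Section~\ref{sec:problem} fixes the setting and
Section~\ref{sec:width} proves the width inequality. The main theorem
is deduced in Section~\ref{sec:main}, and the other eigenvalue cases
are treated in Section~\ref{sec:general}. Section~\ref{sec:examples}
contains a numerical comparison, the counterexample and an explicit
attack. Section~\ref{sec:conclusions} concludes.

\emph{Notation:} $\mathbb{N}_+$ denotes the positive integers,
$\oplus$ the Minkowski sum, and $MY$ the image of a set $Y$ under a
matrix $M$. A non-empty bounded set $Y\subset\mathbb{R}^n$ has support
function $h_Y(z):=\sup_{y\in Y}z^\top y$. Empty sums are zero. For
$r>0$ we write $s_k(r):=\sum_{\ell=0}^{k-1}r^\ell$, which equals
$(1-r^k)/(1-r)$ if $r\neq1$ and $k$ if $r=1$. As $k\to\infty$,
$1/s_k(r)$ decreases to $\tau(r):=\max\{1-r,0\}$.

\section{Problem statement}\label{sec:problem}

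The system is
\begin{equation}\label{eq:dyn}
  x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k\in U,\quad w_k\in\alpha\bar W,
\end{equation}
where $U\subset\mathbb{R}^m$, $\bar W\subset\mathbb{R}^n$ and
$\alpha>0$. The controller sees $x_k$, but not $w_k$, when it chooses
$u_k$. Its task is to keep the state in a set $X\subset\mathbb{R}^n$.

\begin{assum}\label{assum:basic}
The sets $X$, $U$ and $\bar W$ are non-empty and compact, and the
origin lies in the interior of $\bar W$.
\end{assum}

This assumption stands throughout, and its last part serves only to
make denominators positive. It is weaker than the standing assumption
of~\cite{TMI25}, where $(A,B)$ is reachable and all three sets are
also convex with the origin in their interiors.

The robust constraint-admissible sets are $C_0:=X$ and
\begin{equation}\label{eq:C}
  C_{k+1}:=\bigl\{x\in X:(\exists u\in U)\
  \{Ax+Bu\}\oplus\alpha\bar W\subseteq C_k\bigr\},
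\end{equation}
and $C_\infty:=\bigcap_{k\ge0}C_k$. This is the
recursion~\cite[Eq.~(16)]{TMI25}, for which the theorems of that paper
are stated, written out pointwise.

A non-empty set $Y$ is \emph{robust control invariant} if every
$x\in Y$ admits a $u\in U$ with
$\{Ax+Bu\}\oplus\alpha\bar W\subseteq Y$. By induction, any such
subset of $X$ lies in every $C_k$. To rule out robust invariance in
$X$, we therefore look for values of $\alpha$ that make some $C_k$
empty.

\section{Widths of the constraint-admissible sets}\label{sec:width}

We first list the rules for calculating with widths, and then apply
them to~\eqref{eq:C}.

\subsection{Preliminaries}

The \emph{width} of a non-empty bounded set $Y$ along
$z\in\mathbb{R}^n$ is
\begin{equation}
  d_Y(z):=h_Y(z)+h_Y(-z)
  =\sup_{y\in Y}z^\top y-\inf_{y\in Y}z^\top y .
\end{equation}
Directly from this formula, width is monotone under inclusion, is
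unchanged by translation, and satisfies
\begin{equation}
  d_{Y\oplus Z}(z)=d_Y(z)+d_Z(z),\qquad
  d_{MY}(z)=d_Y(M^\top z),\qquad
  d_Y(cz)=|c|\,d_Y(z)\quad(c\in\mathbb{R}).
\end{equation}
For any direction $z$ we write $z_\ell:=(A^\top)^\ell z$.

\subsection{The width inequality}

\begin{prop}\label{prop:width}
If, for some $k\in\mathbb{N}_+$ and $z\in\mathbb{R}^n$,
\begin{equation}\label{eq:width}
  \alpha\sum_{\ell=0}^{k-1}d_{\bar W}(z_\ell)
  >d_X(z)+\sum_{\ell=0}^{k-2}d_{-BU}(z_\ell),
\end{equation}
then $C_j=\emptyset$ for all $j\ge k$.
\end{prop}

\begin{IEEEproof}
Suppose that $C_j\neq\emptyset$ for some $j\geq k$. In~\eqref{eq:C} an
empty set has an empty successor, so $C_0,\dots,C_k$ are non-empty.
Put $c_\ell:=d_{C_\ell}(z_\ell)$. By~\eqref{eq:C},
\begin{equation}
  AC_{\ell+1}\oplus\alpha\bar W\subseteq C_\ell\oplus(-BU),
\end{equation}
and taking widths along $z_\ell$ gives
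\begin{equation}\label{eq:step}
  \alpha d_{\bar W}(z_\ell)\le c_\ell-c_{\ell+1}+d_{-BU}(z_\ell),
  \qquad \ell=0,\dots,k-2.
\end{equation}
Since $C_k\neq\emptyset$, the set $C_{k-1}$ contains a translate of
$\alpha\bar W$, so
\begin{equation}\label{eq:last}
  \alpha d_{\bar W}(z_{k-1})\le c_{k-1}.
\end{equation}
Add the inequalities~\eqref{eq:step} and~\eqref{eq:last}. Every
$c_\ell$ cancels except $c_0=d_X(z)$, and the result
contradicts~\eqref{eq:width}.
\end{IEEEproof}

In words, the width used up by the disturbance cannot exceed the width
of $X$ plus the width restored by the control. For $z\neq0$,
condition~\eqref{eq:width} reads $\alpha>\gamma_k(z)$, where
\begin{equation}\label{eq:gamma}
  \gamma_k(z):=
  \frac{d_X(z)+\sum_{\ell=0}^{k-2}d_{-BU}(z_\ell)}
       {\sum_{\ell=0}^{k-1}d_{\bar W}(z_\ell)} .
\end{equation}

\section{Which scalings force $C_\infty$ to be empty?}\label{sec:main}

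Along an eigenvector of $A^\top$ the sums in~\eqref{eq:width} are
geometric. In this section $\lambda>0$ is an eigenvalue of $A$,
$\varphi\neq0$ is a real vector with $A^\top\varphi=\lambda\varphi$,
and
\begin{equation}\label{eq:alphaplus}
  \alpha_k^+(z):=
  \frac{h_X(z)+s_{k-1}(\lambda)\,h_{-BU}(z)}
       {s_k(\lambda)\,h_{\bar W}(z)},
  \qquad z=\pm\varphi .
\end{equation}
Inserting the values of the geometric sums
gives~\cite[Eq.~(34)]{TMI25}.

\subsection{The eigenvalue is real and positive}

\begin{thm}[{\cite[Thm.~1]{TMI25}}]\label{thm:main}
If $\alpha>\max\{\alpha_k^+(\varphi),\alpha_k^+(-\varphi)\}$ for some
$k\in\mathbb{N}_+$, then $C_j=\emptyset$ for all $j\ge k$.
\end{thm}

\begin{IEEEproof}
Clearing denominators in the two inequalities
$\alpha>\alpha_k^+(\pm\varphi)$ and adding them gives
\[
  \alpha\,s_k(\lambda)\,d_{\bar W}(\varphi)
  >d_X(\varphi)+s_{k-1}(\lambda)\,d_{-BU}(\varphi).
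\]
This is~\eqref{eq:width} for $z=\varphi$, because
$z_\ell=\lambda^\ell\varphi$.
\end{IEEEproof}

\begin{rem}\label{rem:mean}
The proof uses only $\alpha>\gamma_k(\varphi)$. This threshold is the
mean of the two numbers $\alpha_k^+(\pm\varphi)$ with the positive
weights $h_{\bar W}(\pm\varphi)/d_{\bar W}(\varphi)$. It is therefore
strictly below the threshold of Theorem~\ref{thm:main} whenever those
two numbers differ.
\end{rem}

\subsection{A closed-form bound for the infinite horizon}

The best threshold over all horizons can be read off from a
rearrangement of~\eqref{eq:alphaplus}.

\begin{thm}[{\cite[Thm.~2]{TMI25}}]\label{thm:inf}
Suppose that $\lambda h_X(z)>h_{-BU}(z)$ for both $z=\pm\varphi$. Then
\begin{equation}\label{eq:inf}
  \inf_{k\in\mathbb{N}_+}\max_{z=\pm\varphi}\alpha_k^+(z)
  =\max_{z=\pm\varphi}
  \frac{\tau(\lambda)\,h_X(z)+h_{-BU}(z)}
       {\max\{1,\lambda\}\,h_{\bar W}(z)},
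\end{equation}
and $C_\infty=\emptyset$ whenever $\alpha$ exceeds this value.
\end{thm}

\begin{IEEEproof}
Since $\lambda s_{k-1}(\lambda)=s_k(\lambda)-1$,
\[
  \alpha_k^+(z)=\frac{1}{\lambda h_{\bar W}(z)}
  \left(h_{-BU}(z)
  +\frac{\lambda h_X(z)-h_{-BU}(z)}{s_k(\lambda)}\right).
\]
Both sequences decrease, so their maximum decreases to the larger of
their limits. Replacing $1/s_k(\lambda)$ by $\tau(\lambda)$
gives~\eqref{eq:inf}. Any $\alpha$ above the infimum meets the
hypothesis of Theorem~\ref{thm:main} for some $k$.
\end{IEEEproof}

\section{Other eigenvalue cases}\label{sec:general}

Proposition~\ref{prop:width} holds in every direction, so the
remaining cases only require us to evaluate $z_\ell$. Define
\begin{equation}
  N_k(z):=h_X(z)+\sum_{\ell=0}^{k-2}h_{-BU}(z_\ell),\qquad
  D_k(z):=\sum_{\ell=0}^{k-1}h_{\bar W}(z_\ell).
\end{equation}
As in the proof of Theorem~\ref{thm:main}, the two inequalities
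\begin{equation}\label{eq:pair}
  \alpha D_k(z)>N_k(z),\qquad \alpha D_k(-z)>N_k(-z)
\end{equation}
add up to~\eqref{eq:width}. Together they imply that $C_j=\emptyset$
for all $j\ge k$.

\subsection{The eigenvalue is real and positive, with a generalized
eigenvector}

Let $\lambda>0$, and let $\varphi_1,\varphi_2$ be non-zero real
vectors with $A^\top\varphi_1=\lambda\varphi_1$ and
$A^\top\varphi_2=\lambda\varphi_2+\varphi_1$. Define
\begin{equation}\label{eq:beta}
  \beta_k^+(\pm\varphi_2):=
  \frac{h_X(\pm\varphi_2)+\sum_{\ell=0}^{k-2}
    \bigl(\lambda^\ell h_{-BU}(\pm\varphi_2)
      +\ell\lambda^{\ell-1}h_{-BU}(\pm\varphi_1)\bigr)}
  {\sum_{\ell=0}^{k-1}
    \bigl|\lambda^\ell h_{\bar W}(\varphi_2)
      -\ell\lambda^{\ell-1}h_{\bar W}(\varphi_1)\bigr|}.
\end{equation}
The term $\ell=0$ makes the denominator positive. The four-case
formula for $\beta_k^+$ in~\cite{TMI25} is this ratio with the sums
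evaluated, the denominator being split at
$\ell=\lambda h_{\bar W}(\varphi_2)/h_{\bar W}(\varphi_1)$.

\begin{thm}[{\cite[Thm.~3]{TMI25}}]\label{thm:jordan}
Suppose that $\bar W=-\bar W$. If
$\alpha>\max\{\beta_k^+(\varphi_2),\beta_k^+(-\varphi_2)\}$ for some
$k\in\mathbb{N}_+$, then $C_j=\emptyset$ for all $j\ge k$.
\end{thm}

\begin{IEEEproof}
For $z=\pm\varphi_2$ we have
$z_\ell=\pm(\lambda^\ell\varphi_2+\ell\lambda^{\ell-1}\varphi_1)$.
Support functions are sublinear, so $N_k(z)$ is at most the numerator
of~\eqref{eq:beta}. By symmetry $h_{\bar W}$ is a norm, so the reverse
triangle inequality shows that $D_k(z)$ is at least the denominator.
Hence~\eqref{eq:pair} holds.
\end{IEEEproof}

\subsection{The eigenvalue is real and negative}

Let $A^\top\varphi=-\rho\varphi$, where $\rho>0$ and $\varphi\neq0$ is
real. The sums of $\rho^\ell$ over the even and the odd indices
$0\le\ell<k$ are, respectively, $E_k:=s_{\lceil k/2\rceil}(\rho^2)$
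and $O_k:=\rho\,s_{\lfloor k/2\rfloor}(\rho^2)$. For a given
$z\in\{\varphi,-\varphi\}$, abbreviate $a:=h_X(z)$,
$b_\pm:=h_{-BU}(\pm z)$ and $g_\pm:=h_{\bar W}(\pm z)$, and define
\begin{equation}\label{eq:alphaminus}
  \alpha_k^-(z):=\frac{a+E_{k-1}b_++O_{k-1}b_-}{E_kg_++O_kg_-}.
\end{equation}

\begin{thm}[{\cite[Thm.~4]{TMI25}}]\label{thm:neg}
If $\alpha>\max\{\alpha_k^-(\varphi),\alpha_k^-(-\varphi)\}$ for some
$k\in\mathbb{N}_+$, then $C_j=\emptyset$ for all $j\ge k$.
\end{thm}

\begin{IEEEproof}
Here $z_\ell=(-\rho)^\ell z$, so $\alpha_k^-(z)=N_k(z)/D_k(z)$ and the
hypothesis is~\eqref{eq:pair}.
\end{IEEEproof}

For the infinite horizon, put $\tau:=\tau(\rho^2)$ and
\begin{equation}
  L_{\mathrm{odd}}(z):=
  \frac{\tau a+b_++\rho b_-}{\tau g_++\rho g_-+\rho^2g_+},\qquad
  L_{\mathrm{even}}(z):=
  \frac{\tau(\rho a-b_-)+\rho b_++b_-}{\rho g_++\rho^2g_-}.
\end{equation}
The hypotheses of the next theorem are those of~\cite{TMI25}, with a
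common factor cancelled from the second.

\begin{thm}[{\cite[Thm.~5]{TMI25}}]\label{thm:neginf}
Suppose that $a(\rho g_-+\rho^2g_+)>g_+(b_++\rho b_-)$ and
$\rho a>b_-$ for both $z=\pm\varphi$. Then
\begin{equation}\label{eq:neginf}
  \inf_{k\in\mathbb{N}_+}\max_{z=\pm\varphi}\alpha_k^-(z)
  =\min\Bigl\{\max_{z=\pm\varphi}L_{\mathrm{odd}}(z),\
  \max_{z=\pm\varphi}L_{\mathrm{even}}(z)\Bigr\},
\end{equation}
and $C_\infty=\emptyset$ whenever $\alpha$ exceeds this value.
\end{thm}

\begin{IEEEproof}
With $t:=s_q(\rho^2)$, formula~\eqref{eq:alphaminus} becomes
\[
  \alpha_{2q+1}^-(z)=
  \frac{a+t(b_++\rho b_-)}{g_++t(\rho g_-+\rho^2g_+)}\quad(q\ge0),
  \qquad
  \alpha_{2q}^-(z)=
  \frac{(\rho a-b_-)/t+\rho b_++b_-}{\rho g_++\rho^2g_-}\quad(q\ge1).
\]
The two hypotheses say that these expressions decrease in $t$, and
hence in $q$. Since $1/t\to\tau$, their limits are
$L_{\mathrm{odd}}(z)$ and $L_{\mathrm{even}}(z)$. Taking the infimum
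over odd and even $k$ separately gives~\eqref{eq:neginf}, and
Theorem~\ref{thm:neg} gives the last claim.
\end{IEEEproof}

\subsection{The eigenvalue is complex}

Theorems~6 and~7 of~\cite{TMI25} concern an eigenvalue
$\rho e^{\jmath\theta}$ with $\theta/\pi$ rational. Their derivation
bounds the support function of $S_k$ while evaluating its constituent
sets in different directions. That step is not valid, and
Section~\ref{sec:counter} shows that both conclusions fail.

The condition $\alpha>\gamma_k(z)$ remains available for every
$\theta$. When $\theta/\pi$ is rational, it has the following
closed-form consequence.

\begin{thm}\label{thm:complex}
Let $\rho e^{\jmath\theta}$ be an eigenvalue of $A$, with $\rho>0$ and
$p\theta\in\pi\mathbb{Z}$ for some $p\in\mathbb{N}_+$. Let $z\neq0$ be
a real linear combination of the real and imaginary parts of a
corresponding eigenvector of $A^\top$. Then $C_\infty=\emptyset$ if
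\begin{equation}\label{eq:complex}
  \alpha>
  \frac{\tau(\rho^p)\,d_X(z)+\sum_{\ell=0}^{p-1}d_{-BU}(z_\ell)}
       {\tau(\rho^p)\,d_{\bar W}(z)+\sum_{\ell=1}^{p}d_{\bar W}(z_\ell)} .
\end{equation}
\end{thm}

\begin{IEEEproof}
We have $z_{\ell+p}=\pm\rho^pz_\ell$, and the sign does not affect
widths. Grouping the terms of~\eqref{eq:gamma} into blocks of length
$p$ gives
\[
  \gamma_{qp+1}(z)=
  \frac{d_X(z)+s_q(\rho^p)\sum_{\ell=0}^{p-1}d_{-BU}(z_\ell)}
       {d_{\bar W}(z)+s_q(\rho^p)\sum_{\ell=1}^{p}d_{\bar W}(z_\ell)} .
\]
As $q\to\infty$ this tends to the right-hand side
of~\eqref{eq:complex}, so Proposition~\ref{prop:width} applies for
large $q$.
\end{IEEEproof}

Taking $p=1$ also covers non-zero real eigenvalues of either sign.

\section{Examples and an application}\label{sec:examples}

\subsection{Unstable real eigenvalues with an asymmetric input set}

The first example of~\cite{TMI25} has
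\[
  A=\begin{bmatrix}1.2&1\\0&-1.5\end{bmatrix},\quad
  B=\begin{bmatrix}0.1\\1\end{bmatrix},\quad
  X=[-5,5]\times[-2,2],\quad U=[-0.5,1],\quad \bar W=[-1,1]^2 .
\]
The eigenvectors of $A^\top$ are $\varphi=(2.7,1)$ and
$\varphi'=(0,1)$. The widths $(d_X,d_{-BU},d_{\bar W})$ along them are
$(31,\,1.905,\,7.4)$ and $(4,\,1.5,\,2)$, respectively.
Table~\ref{tab:bounds} shows the gain from using a mean in place of a
maximum, as in Remark~\ref{rem:mean}. For $k=2$ and $k=3$ the width
bound agrees, to within $0.001$, with the critical values that were
found by numerical search in~\cite{TMI25}.

\begin{table}[ht]
\centering
\caption{Thresholds on $\alpha$ for emptiness of $C_k$, to three
decimal places.}
\label{tab:bounds}
\begin{tabular}{lcccccc}
\toprule
$k$ & 2 & 3 & 4 & 8 & 16 & $\infty$\\
\midrule
Best bound in~\cite{TMI25}
 & 1.200 & 0.842 & 0.738 & 0.523 & 0.331 & 0.286\\
$\min\{\gamma_k(\varphi),\gamma_k(\varphi')\}$
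 & 1.100 & 0.816 & 0.685 & 0.455 & 0.260 & 0.215\\
Numerical search in~\cite{TMI25}
 & 1.101 & 0.816 & 0.674 & 0.331 & 0.188 & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A quarter-turn rotation}\label{sec:counter}

Let
\[
  A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
  B=\begin{bmatrix}0\\1\end{bmatrix},\quad
  X=[-2,2]^2,\quad U=[-1,1],\quad \bar W=[-1,1]^2 .
\]
These data meet the standing assumption of~\cite{TMI25}. The matrix
$A^\top$ is the rotation through $\theta=\pi/2$, so $\rho=1$ and the
coordinate vectors $e_1,e_2$ form a real Jordan basis.

Put $\psi^k:=\cos(k\theta)e_1-\sin(k\theta)e_2$. Theorem~6
of~\cite{TMI25}, with its indices $j=1$ and $\ell_0=0$, asserts that
$C_k=\emptyset$ once $\alpha$ exceeds
\[
  \max_{\pm}\frac{h_X(\pm\psi^k)+(k-1)\,h_{-BU}(\pm e_1)}
                 {k\,h_{\bar W}(\pm e_1)}=\frac2k .
\]
The additional hypothesis of Theorem~7 of~\cite{TMI25} reads $2>1$
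here, and that theorem asserts that $C_\infty=\emptyset$ for every
$\alpha>0$.

However, let $\alpha\le1/2$ and $Y:=[-1,1]\times[-1/2,1/2]\subset X$.
At $x=(x^{(1)},x^{(2)})\in Y$ the input $u=x^{(1)}$ belongs to $U$,
and the next state is $(x^{(2)},0)+w$, which lies in $Y$ for every
$w\in\alpha\bar W$. Hence $Y\subseteq C_\infty$. The choice
$\alpha=1/2$, $k=5$ contradicts both assertions.

By contrast, Theorem~\ref{thm:complex} above, with $z=e_1$ and $p=2$,
gives $C_\infty=\emptyset$ for $\alpha>(0+2)/(2+2)=1/2$. It is
therefore exact for this system.

\subsection{An explicit attack}

The width inequality also tells an attacker what to do. Suppose
that~\eqref{eq:width} holds. For $i=0,\dots,k-1$, choose $w_i^+$ to
maximize and $w_i^-$ to minimize $z_{k-1-i}^\top w$ over
$\alpha\bar W$. Apply the two sequences from the same initial state
and against the same control law, and call the resulting states and
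inputs $x_i^\pm$ and $u_i^\pm$. The first input is chosen before any
disturbance acts, so $u_0^+=u_0^-$. Thus~\eqref{eq:dyn} gives
\begin{align*}
  z^\top(x_k^+-x_k^-)
  &=\sum_{i=0}^{k-1}z_{k-1-i}^\top(w_i^+-w_i^-)
    +\sum_{i=1}^{k-1}z_{k-1-i}^\top B(u_i^+-u_i^-)\\
  &\ge\alpha\sum_{\ell=0}^{k-1}d_{\bar W}(z_\ell)
    -\sum_{\ell=0}^{k-2}d_{-BU}(z_\ell)>d_X(z).
\end{align*}
The two final states cannot both lie in $X$. So, for every initial
state and control law, at least one of two sequences fixed in advance
causes a constraint violation at time $k$.

\section{Conclusions and future work}\label{sec:conclusions}

The main theorem of~\cite{TMI25} follows from a telescoping sum of
widths. The same sum gives the other real-eigenvalue theorems of that
paper, and a valid substitute for its complex-eigenvalue conditions.
These conditions are sufficient but in general not necessary, since
the argument follows a single sequence of directions and uses the
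width of $X$ only once. It would be useful to identify the systems for
which $\inf_{k\in\mathbb{N}_+,\,z\neq0}\gamma_k(z)$ is the exact
critical scaling, as it is for the rotation of
Section~\ref{sec:counter}.

\begin{thebibliography}{10}

\bibitem{Bertsekas72}
D.~P. Bertsekas, ``Infinite-time reachability of state-space regions
by using feedback control,'' \emph{IEEE Trans. Autom. Control},
vol.~17, no.~5, pp.~604--613, 1972.

\bibitem{Blanchini99}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica},
vol.~35, no.~11, pp.~1747--1767, 1999.

\bibitem{KG98}
I.~Kolmanovsky and E.~G. Gilbert, ``Theory and computation of
disturbance invariant sets for discrete-time linear systems,''
\emph{Math. Probl. Eng.}, vol.~4, pp.~317--367, 1998.

\bibitem{SSC17}
M.~Schulze Darup, R.~M. Schaich, and M.~Cannon, ``How scaling of the
disturbance set affects robust positively invariant sets for linear
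systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~27, no.~16,
pp.~3236--3258, 2017.

\bibitem{TMI19}
P.~A. Trodden, J.~M. Maestre, and H.~Ishii, ``Actuation attacks on
constrained linear systems: a set-theoretic analysis,''
arXiv:1911.06736, 2019.

\bibitem{TMI25}
P.~Trodden, J.~M. Maestre, and H.~Ishii, ``On the limits of robust
control under adversarial disturbances---extended version,''
arXiv:2507.03630, 2025.

\bibitem{Schneider93}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, 1993.

\bibitem{Kerrigan00}
E.~C. Kerrigan, ``Robust constraint satisfaction: Invariant sets and
predictive control,'' Ph.D. dissertation, University of Cambridge,
2000.

\bibitem{HMV24}
B.~Houska, M.~A. M\"uller, and M.~E. Villanueva, ``Polyhedral control
design: Theory and methods,'' arXiv:2412.13082, 2024.

\bibitem{NFZE07}
G.~N. Nair, F.~Fagnani, S.~Zampieri, and R.~J. Evans, ``Feedback
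control under data rate constraints: An overview,'' \emph{Proc. IEEE},
vol.~95, pp.~108--137, 2007.

\end{thebibliography}

\end{document}
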